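# A Short Proof of Fisher Consistency for Multicategory Composite Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher consistency is a basic requirement on a loss function for classification. Park, Liu, Liu and Scholl (2010) established it for a family of multicategory composite losses, using Lagrange multipliers and the convexity of the loss. In this article, we derive their theorem from a single one-variable identity, which we first evaluate and then differentiate at zero. Consistency follows without multipliers, second derivatives or convexity, and the minimizer is shown to rank all classes of unequal probability correctly. Convexity is needed only to ensure that tied most probable classes receive equal scores. We also treat the composite squared loss, which is not monotone and so lies outside the original theorem.

**Keywords:** Composite loss; Fisher consistency; Multicategory classification; Order preservation; Zero-sum constraint

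## 1 Introduction

Many classifiers assign a score to each class and predict the class with the highest score. The scores are usually fitted by minimizing a tractable loss in place of the misclassification rate. To justify this replacement, one asks that the scores minimizing the expected loss select a most probable class. This property is called Fisher consistency. With more than two classes it can fail for natural losses, including several versions of the Support Vector Machine (Lee et al., 2004; Liu, 2007).

Park et al. (2010) studied composite losses, which combine a penalty for a low score on the true class with a penalty for high scores on the others. Their main theoretical result, Theorem 1, states that every such convex combination built from a suitable smooth decreasing function is Fisher consistent. Their proof compares the Lagrange equations of two classes and relies on convexity. For other losses, Zhang (2004) avoided convexity by using two arguments: an exchange of scores rules out a wrong order, and a computation with the gradient of the risk rules out equal scores.

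We show that the exchange identity is enough for both purposes. If a more probable class fails to have a higher score, then exchanging the two scores gives another minimizer, possibly the same one. The derivative of one side of the identity is then zero, while that of the other side is positive. The resulting proof

- does not compute the gradient of the risk or introduce a multiplier;
- treats wrongly ordered scores and equal scores together;
- assumes only that the underlying function has a negative derivative;
- covers all mixing weights and all class probabilities at once.

Section 2 fixes notation and reviews the existing arguments. Section 3 states the results, and Section 4 gives some discussion. Complete proofs are in the Appendix.

## 2 Background on Multicategory Fisher Consistency

### 2.1 Composite Losses

Let $Y\in\{1,\dots,k\}$ be a class label, with $k\ge2$, and let $X$ be a covariate. Fisher consistency is a pointwise property, so we fix $x$ and write $P_j=P(Y=j\mid X=x)$ and $f_j=f_j(x)$. For a loss $V$, the population problem is

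$$
\min_{\mathbf f\in\mathbb R^k}\ R(\mathbf f)=\sum_{y=1}^k P_y\,V(\mathbf f,y),\qquad\text{subject to }\sum_{j=1}^k f_j=0. \tag{1}
$$

As in Park et al. (2010), consistency is a statement about the minimizers $\mathbf f^*$ of (1), whose existence is presupposed. For $\ell:\mathbb R\to\mathbb R$ and $\gamma\in[0,1]$, the composite loss is

$$
V(\mathbf f,y)=\gamma\,\ell(f_y)+(1-\gamma)\sum_{j\ne y}\ell(-f_j). \tag{2}
$$

Combinations of this kind originate in the reinforced hinge loss of Liu and Yuan (2011). They were also used by Zhang and Liu (2013) for large-margin unified machines.

### 2.2 Existing Proofs

Two lines of argument are closest to ours.

1. **Lagrange multipliers.** Zou et al. (2008, Theorem 1) treated $\gamma=1$ by solving the Lagrange equations with the inverse of $\ell'$. Park et al. (2010) treated general $\gamma$. They expanded the risk, equated two of its partial derivatives, and compared the terms using the sign and the monotonicity of $\ell'$. Both proofs use the convexity of $\ell$.

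2. **Exchange followed by a derivative test.** Zhang (2004, Theorem 5) proved order preservation for pairwise comparison losses. An exchange of two scores gives the weak inequality, and the first-order conditions separately exclude equality. Wang and Scott (2023) developed this approach for Gamma-Phi losses. Their Lemma 4.2 records the exchange identity for all permutation equivariant losses.

For other nonconvex Fisher consistent losses, see Neykov et al. (2016).

The exchange idea and the identity we use belong to the second line of work. Our contribution is to differentiate the identity itself, at a point where both of the risks in it are minimal. This merges the two arguments and removes the gradient computation.

## 3 Fisher Consistency of Composite Losses

### 3.1 Decreasing Losses

The following theorem contains Theorem 1 and Remark 1 of Park et al. (2010). Throughout, argmax denotes the set of maximizing indices.

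**Theorem 1.** *Let $V$ be the loss (2), where $\gamma\in[0,1]$ and $\ell$ is differentiable with $\ell'(u)<0$ for all $u$. Let $\mathbf f^*$ be any minimizer of (1).*

*(a) If $P_i>P_j$, then $f_i^*>f_j^*$. Hence $\operatorname{argmax}_j f_j^*\subseteq\operatorname{argmax}_jP_j$, with equality when the most probable class is unique.*

*(b) If, in addition, $\ell'$ is strictly increasing, then $\operatorname{argmax}_j f_j^*=\operatorname{argmax}_jP_j$, whether or not there are ties.*

**Remark 1.** Park et al. state their theorem for twice differentiable $\ell$ with $\ell'<0$ and $\ell''(0)>0$. Their proof uses $\ell''>0$ everywhere and takes the most probable class to be unique. Their Remark 1 replaces the second-order condition by strict monotonicity of $\ell'$. Part (a) gives consistency under each of these hypotheses.

**Remark 2.** When there are ties, the condition $\ell''(0)>0$ alone cannot give more than the inclusion in (a). Let $\ell(u)=-4u+g(u)$ with $g(u)=\cos u-\cos2u$, so that $\ell'\le-1$ and $\ell''(0)=3$. For four equally likely classes and any $\gamma$, the risk under the zero-sum constraint is a positive multiple of $\sum_jg(f_j)$. Since $g\ge-2=g(\pm\pi)$, the vector $(\pi,\pi,-\pi,-\pi)$ is a minimizer. It selects only two of the four most probable classes.

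### 3.2 The Composite Squared Loss

The classifier of Park et al. (2010) uses the loss

$$
V(\mathbf f,y)=\gamma\,(k-1-f_y)^2+(1-\gamma)\sum_{j\ne y}(1+f_j)^2. \tag{3}
$$

A square is not monotone, so neither their Theorem 1 nor ours applies directly to (3). The next result fills this gap. It is a supplement and plays no part in the proof of Theorem 1.

**Theorem 2.** *Let $V(\mathbf f,y)=\phi(f_y)+\sum_{j\ne y}\psi(f_j)$, where $\phi$ and $\psi$ are convex and differentiable on $\mathbb R$ and $\phi'(0)<\psi'(0)$. Assume that $\psi$ is strictly convex or that all class probabilities are positive. Then, for every minimizer $\mathbf f^*$ of (1), $P_i>P_j$ implies $f_i^*>f_j^*$. If, moreover, $\phi$ or $\psi$ is strictly convex, then $\operatorname{argmax}_j f_j^*=\operatorname{argmax}_jP_j$.*

**Remark 3.** For (3), we have $\phi'(0)=-2\gamma(k-1)<2(1-\gamma)=\psi'(0)$. Thus (3) is Fisher consistent at every probability vector when $\gamma<1$, and at every positive probability vector when $\gamma=1$. The endpoint cases go back to Tang and Zhang (2006) for $\gamma=0$ and to Zou et al. (2008) for $\gamma=1$. Positivity cannot be dropped when $\gamma=1$. For $k=3$ and probabilities $(0.6,0.4,0)$, the unique minimizer is $(2,2,-4)$, which does not separate the first two classes. Remark 2 of Park et al. (2010) therefore needs this qualification.

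## 4 Summary and Discussion

A composite loss is a symmetric function of the scores minus a reward for the score of the true class. Fisher consistency holds because this reward has a positive derivative. The symmetric part cancels when two scores are exchanged, so its shape is irrelevant, and the argument is the same for every $\gamma$.

Like the original theorem, our results concern attained minima. Classification calibration also requires control of minimizing sequences that diverge. Wang and Scott (2023) showed that this can be a separate difficulty for nonconvex losses, and we do not address it here.

## Appendix

### Proof of Theorem 1

Put $h(u)=(1-\gamma)\ell(-u)-\gamma\ell(u)$. Then $h'>0$, and

$$
V(\mathbf f,y)=(1-\gamma)\sum_{l=1}^k\ell(-f_l)-h(f_y).
$$

Fix $i\ne j$, and write $a=f_i^*$ and $b=f_j^*$. Let $r(t)$ be the risk when these two coordinates of $\mathbf f^*$ are replaced by $a+t$ and $b-t$. The constraint is preserved, so the differentiable function $r$ attains its minimum over $\mathbb R$ at $0$. Replacing $t$ by $b-a-t$ exchanges the two coordinates and leaves the sum over $l$ unchanged. Hence

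$$
r(b-a-t)-r(t)=(P_i-P_j)\,\big[h(a+t)-h(b-t)\big]. \tag{4}
$$

(a) Suppose that $P_i>P_j$ but $a\le b$. At $t=0$, (4) gives $r(b-a)\le r(0)$. Thus $b-a$ also minimizes $r$, and $r'(b-a)=r'(0)=0$. Differentiating (4) at $t=0$ now gives

$$
0=(P_i-P_j)\,\big[h'(a)+h'(b)\big]>0,
$$

a contradiction.

(b) By (a), it suffices to show that $a=b$ when $i$ and $j$ are both most probable. In that case, (4) gives $r(b-a)=r(0)$. Up to a constant, $r$ is a nonnegative combination of the strictly convex functions $\ell(\pm(a+t))$ and $\ell(\pm(b-t))$. Two of the weights are $\gamma P_i$ and $(1-\gamma)(1-P_i)$, which are not both zero because $0<P_i\le1/2$. So $r$ is strictly convex, its minimizer is unique, and $b-a=0$. ∎

### Proof of Theorem 2

Here $V(\mathbf f,y)=\sum_l\psi(f_l)-h(f_y)$ with $h=\psi-\phi$, so (4) still holds. The proof of Theorem 1(a) uses $h'>0$ only on $[a,b]$. It therefore applies whenever $h'>0$ between the smallest and largest coordinates of $\mathbf f^*$.

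The equations $r'(0)=0$, taken over all pairs of classes, show that

$$
\alpha=P_l\,\phi'(f_l^*)+(1-P_l)\,\psi'(f_l^*) \tag{5}
$$

does not depend on $l$.

Suppose that $P_i>P_j$. Since $\phi'(0)\ne\psi'(0)$, (5) excludes $\mathbf f^*=\mathbf 0$. Let $m$ and $M$ index a smallest and a largest coordinate, so that $f_m^*<0<f_M^*$ by the constraint. Convexity gives

$$
\phi'(f_m^*)\le\phi'(0)<\psi'(0),\qquad \psi'(f_m^*)\le\psi'(0).
$$

By assumption, either the last inequality is strict or $P_m>0$. In both cases, (5) with $l=m$ yields

$$
\alpha<\psi'(0)\le\psi'(f_M^*). \tag{6}
$$

If $P_M=1$, then $i=M$ and $P_j=0$. By (5) and (6), $\psi'(f_j^*)=\alpha<\psi'(f_i^*)$, and so $f_j^*<f_i^*$.

If $P_M<1$, then (5) with $l=M$, together with (6), forces $\phi'(f_M^*)<\alpha$. It follows that $\phi'(f_m^*)<\alpha$, and (5) with $l=m$ forces $\psi'(f_m^*)\ge\alpha$. By monotonicity, $\phi'<\alpha\le\psi'$ throughout $[f_m^*,f_M^*]$. Thus $h'>0$ on this interval, and the proof of Theorem 1(a) gives $f_i^*>f_j^*$.

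Finally, suppose that $\phi$ or $\psi$ is strictly convex, and let $i\ne j$ both be most probable. Then $r$ is a sum of convex functions. One of them, $P_i\phi(a+t)+(1-P_i)\psi(a+t)$, is strictly convex because $0<P_i<1$. Hence $r$ has a unique minimizer. Since (4) gives $r(b-a)=r(0)$, we obtain $a=b$, and the two argmax sets coincide. ∎

## References

Lee, Y., Lin, Y. and Wahba, G. (2004). Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. *Journal of the American Statistical Association* 99, 67–81.

Liu, Y. (2007). Fisher consistency of multicategory support vector machines. *Proceedings of the Eleventh International Conference on Artificial Intelligence and Statistics*.

Liu, Y. and Yuan, M. (2011). Reinforced multicategory support vector machines. *Journal of Computational and Graphical Statistics* 20, 901–919.

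Neykov, M., Liu, J. S. and Cai, T. (2016). On the characterization of a class of Fisher-consistent loss functions and its application to boosting. *Journal of Machine Learning Research* 17(70), 1–32.

Park, S. Y., Liu, Y., Liu, D. and Scholl, P. (2010). Multicategory composite least squares classifiers. *Statistical Analysis and Data Mining* 3, 272–286.

Tang, Y. and Zhang, H. H. (2006). Multiclass proximal support vector machines. *Journal of Computational and Graphical Statistics* 15, 339–355.

Wang, Y. and Scott, C. (2023). On classification-calibration of Gamma-Phi losses. *Conference on Learning Theory*. arXiv:2302.07321.

Zhang, C. and Liu, Y. (2013). Multicategory large-margin unified machines. *Journal of Machine Learning Research* 14, 1349–1386.

Zhang, T. (2004). Statistical analysis of some multi-category large margin classification methods. *Journal of Machine Learning Research* 5, 1225–1251.

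Zou, H., Zhu, J. and Hastie, T. (2008). New multicategory boosting algorithms based on multicategory Fisher-consistent losses. *Annals of Applied Statistics* 2, 1290–1306.
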